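\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BT}{\textsf{BT}\xspace}
\newcommand{\QBT}{\textsf{QuadBT}\xspace}
\newcommand{\SBT}{\textsf{SparseBT}\xspace}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cS}{\mathcal{S}}
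\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hinf}{{\mathcal{H}_\infty}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\HH}{\widehat{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sym}{sym}

\title{The sample complexity of data-driven balancing:\\
an exponential gap between time and frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many response samples are needed to attain the error bound of balanced truncation. Consider systems of any state dimension whose impulse response satisfies, after scaling, $|h^{(k)}(t)|\le\kappa^ke^{-t}$ for $0\le k\le4$. Fix $\varepsilon>0$ and the numbers of inputs and outputs. We show that $\mathcal{O}(r\log^2(2r)\log^2(r\kappa/\eta))$ samples of $h$, taken at the same instants for all these systems, yield a stable model of order at most $r$ with $\Hinf$ error at most $(2+\varepsilon)\sum_{k>r}\sigma_k+\eta$. Here the $\sigma_k$ are the true Hankel singular values. The model is obtained from a convex program of size polynomial in $r\kappa/\eta$. For $\eta=1/\kappa$ and $4\le r\le c\kappa^{1/8}$, the sample count is optimal among deterministic methods up to a factor $\mathcal{O}(\log^4r)$. In contrast, for $r\ge2$ and small $\eta$, every deterministic method needs $\Omega(\kappa)$ samples of the transfer function, even with adaptive nodes and derivative data. Randomized methods need $\Omega(\sqrt\kappa)$ such samples when $\eta\le c\kappa^{-2}$.
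\end{abstract}

\noindent\textbf{Keywords:} balanced truncation, data-driven modeling, sample complexity, impulse responses, transfer functions, Hankel operators.

\noindent\textbf{MSC:} 41A20, 47B35, 93B11, 93B30, 94A20.

\section{Introduction}

Model reduction replaces a large dynamical system by a small one with nearly the same input-output behavior. For linear systems, balanced truncation (\BT) \cite{Moore,MR} is the usual benchmark, because it comes with a guarantee. The reduced model of order $r$ is stable, and its $\Hinf$ error is at most $2\tau_r$, where $\tau_r=\sum_{k>r}\sigma_k$ is the sum of the neglected Hankel singular values.

Classical \BT needs a state-space realization. Gosea, Gugercin, and Beattie \cite{GGB} removed this need with \QBT, which applies quadrature to the Gramians and assembles a reduced model from samples of the transfer function $H$ or of the impulse response $h$. Their error estimate \cite[Proposition~3.2]{GGB} covers the Hankel singular values, provided the quadrature errors are below the smallest eigenvalues of the Gramians. It gives neither stability nor an $\Hinf$ bound. They also warn that weak damping or strong nonnormality can make the number of nodes very large \cite[Remark~4.1]{GGB}. Two basic questions thus remain. How much data does the guarantee of \BT require? And does it matter which of the two kinds of data is used?

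We answer these questions for the class $\cS_\kappa$ defined in \eqref{class}, where $\kappa$ is the ratio of bandwidth to decay rate. The goal is an $\Hinf$ error of at most $(2+\varepsilon)\tau_r+\eta$ for every system in the class. For scalar systems, fixed $\varepsilon$, $\eta=1/\kappa$, and $4\le r\le c\kappa^{1/8}$, the least number $N$ of samples with which a deterministic method can reach this goal satisfies
\begin{align*}
\text{impulse response data:}&\qquad c\,\frac{r\log^2\kappa}{\log^2r}\ \le\ N\ \le\ C\,r\log^2r\,\log^2\kappa,\\
\text{transfer function data:}&\qquad c\,\kappa\ \le\ N.
\end{align*}
The upper bound is attained with one fixed set of instants and a stable model of order at most $r$. It assumes nothing about the state dimension, the separation of poles, or the gaps and decay of the Hankel singular values. It extends to multi-input/multi-output systems and is robust to errors in the data. The second line shows that the growth in node count anticipated in \cite{GGB} cannot be cured in the frequency domain by better quadrature or by adaptivity. In the time domain the dependence on $\kappa$ drops to $\log^2\kappa$.

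Our method differs from \QBT: it fits a surrogate by convex optimization and then balances the surrogate. The saving is in data, and the arithmetic cost remains polynomial in $\kappa$.

We recall the necessary facts about \BT in \S\ref{sec:BT}. The main theorem, the time-domain lower bound, and comparisons with earlier work are in \S\ref{sec:main}. Refinements, including discrete time, follow in \S\ref{sec:ext}. Transfer function data are treated in \S\ref{sec:freq}, where randomized methods are covered as well, and \S\ref{sec:conc} concludes. Two appendices after the bibliography contain estimates for Laguerre functions and the proof of Proposition~\ref{prop:subsample}.

\section{Balanced Truncation}\label{sec:BT}

An asymptotically stable system
\begin{equation}\label{sys}
\bE\dot{\mathbf{x}}(t)=\bA\mathbf{x}(t)+\bB\mathbf{u}(t),\qquad \mathbf{y}(t)=\bC\mathbf{x}(t),
\end{equation}
with $m$ inputs, $p$ outputs, and nonsingular $\bE$ has impulse response $h(t)=\bC e^{\bF t}\bE^{-1}\bB$, where $\bF=\bE^{-1}\bA$. More generally, a \emph{system} will mean a continuous function $h:(0,\infty)\to\IR^{p\times m}$ whose Hankel operator
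\[
(\Gamma_hu)(x)=\int_0^\infty h(x+x')u(x')\,\dd x'
\]
is nuclear on $L^2(0,\infty)$. The singular values $\sigma_1(h)\ge\sigma_2(h)\ge\cdots$ of $\Gamma_h$ are the Hankel singular values, and its rank is the order of the system. We write
\[
\|h\|_*=\sum_{k\ge1}\sigma_k(h),\qquad \tau_r(h)=\sum_{k>r}\sigma_k(h),\qquad \mu=\min(m,p).
\]
The Laplace transform of $h$ is $H$, and likewise for other impulse responses. The Frobenius norm of a matrix is $|\cdot|$. The letters $C,c$ denote positive absolute constants that may change from line to line. We have
\begin{equation}\label{norms}
\|H\|_\Hinf\le\|h\|_{L^1},\qquad \|\Gamma_h\|_F^2:=\sum_k\sigma_k(h)^2=\int_0^\infty t\,|h(t)|^2\,\dd t,
\end{equation}
and we will use Mirsky's inequalities \cite{Bhatia}, which extend to nuclear operators by approximation:
\begin{equation}\label{mirsky}
\sum_k|\sigma_k(g)-\sigma_k(h)|\le\|g-h\|_*,\qquad
\sum_k|\sigma_k(g)-\sigma_k(h)|^2\le\|\Gamma_{g-h}\|_F^2 .
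\end{equation}

For a system $g$ of finite order, let $G_r$ be obtained from a balanced minimal realization by keeping the states with $\sigma_k(g)>\sigma_{r+1}(g)$. Then $G_r$ has order at most $r$, it is asymptotically stable, and
\begin{equation}\label{btbound}
\|G-G_r\|_\Hinf\le2\tau_r(g);
\end{equation}
see \cite{PS,Enns,Glover,ZDG}. This includes the case $\sigma_r=\sigma_{r+1}$, because the classical bound counts each distinct neglected value only once.

Some prior information about time scales is needed before sampling. For $\kappa\ge2$, define
\begin{equation}\label{class}
\cS_\kappa=\bigl\{h\in C^4([0,\infty);\IR^{p\times m}):\ |h^{(k)}(t)|\le\kappa^ke^{-t}\ \text{ for } t\ge0,\ 0\le k\le4\bigr\}.
\end{equation}
Suppose that \eqref{sys} satisfies
\begin{equation}\label{prior}
\|e^{\bF t}\|_2\le\beta e^{-\alpha t},\qquad\|\bF\|_2\le\kappa\alpha,\qquad \beta\,|\bC|\,|\bE^{-1}\bB|\le\gamma\alpha .
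\end{equation}
Replacing $h(t)$ by $\alpha^{-1}h(t/\alpha)$ preserves Hankel singular values and $\Hinf$ norms, and it gives an element of $\gamma\cS_\kappa$. Thus every system \eqref{sys} is covered for some $\kappa$. The transient growth factor $\beta$ enters only through the replacement of the tolerance $\eta$ by $\eta/\gamma$.

\section{A Sparse Sampling Framework for Balancing}\label{sec:main}

We make no attempt to approximate the Gramians. We look for nodes at which a response can be small only if it is small everywhere, or if its Hankel singular values are spread over many indices. Two responses that are close to having low order then cannot agree at the nodes without being close to each other.

\subsection{Controlling a system by its samples}

Divide the time axis into octaves $I_j=[2^j,2^{j+1})$, $j\in\mathbb{Z}$, and put
\[
\|h\|_\diamond=\sum_{j\in\mathbb{Z}}\Bigl(2^j\int_{I_j}|h(t)|^2\,\dd t\Bigr)^{1/2}.
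\]
By the Cauchy--Schwarz inequality and \eqref{norms},
\begin{equation}\label{diamond}
\|h\|_{L^1}\le\|h\|_\diamond,\qquad \|\Gamma_h\|_F\le\sqrt2\,\|h\|_\diamond,\qquad
\sum_{k\le r}\sigma_k(h)\le\sqrt{2r}\,\|h\|_\diamond .
\end{equation}
Let $\chi_j$ be the indicator function of $[2^j/3,\,2^{j+2}/3)$, and let $w_j=\chi_j*\chi_j$. On $I_j$ we have $w_j(t)=2^j-|t-\frac53 2^j|$, so $2^j/3\le w_j\le2^j$ there. The next statement is an elementary form of one half of Peller's description of nuclear Hankel operators \cite{Peller}.

\begin{proposition}\label{prop:octave}
For every system $h$ there are $F_j\in L^1(\IR;\IC^{p\times m})$ such that
\[
w_j(t)h(t)=\int_\IR e^{\ii\omega t}F_j(\omega)\,\dd\omega,\qquad \sum_j\|F_j\|_{L^1}\le2\|h\|_* .
\]
In particular,
\begin{equation}\label{supbound}
\|h\|_\diamond\le\sum_j2^j\sup_{I_j}|h|\le6\|h\|_* .
\end{equation}
\end{proposition}

\begin{proof}
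Write the singular value decomposition as $h(x+x')=\sum_k\sigma_ku_k(x)v_k(x')^T$, with convergence in $L^2$. Multiply by $\chi_j(x)\chi_j(x')$ and integrate against test functions of $x+x'$. This gives
\[
w_jh=\sum_k\sigma_k\,(\chi_ju_k)*(\chi_jv_k)^T,
\]
everywhere, since both sides are continuous. By Plancherel's theorem and Cauchy--Schwarz, the right side has the stated form with
\[
\|F_j\|_{L^1}\le\sum_k\sigma_k\|\chi_ju_k\|_{L^2}\|\chi_jv_k\|_{L^2}.
\]
Since $\sum_j\chi_j=2$ on $(0,\infty)$, we have $\sum_j\|\chi_ju_k\|_{L^2}\|\chi_jv_k\|_{L^2}\le2$ for each $k$. Finally, $2^j\sup_{I_j}|h|\le3\|F_j\|_{L^1}$.
\end{proof}

Functions with an integrable Fourier transform can be subsampled. The following proposition is a one-sided, matrix-valued version of an estimate of Haviv and Regev \cite{HR}. Appendix~B gives a proof.

\begin{proposition}\label{prop:subsample}
Let $D\ge S\ge4$ be integers and $\nu=\lceil S\log^2S\,\log D\rceil$. Draw $l_1,\dots,l_\nu$ independently and uniformly from $\{0,\dots,D-1\}$. With probability at least $1-1/D$, every real matrix-valued sequence of the form $f(l)=\int_\IR e^{\ii l\theta}F(\theta)\,\dd\theta$ satisfies
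\[
\Bigl(\frac1D\sum_{l=0}^{D-1}|f(l)|^2\Bigr)^{1/2}\le
C\Bigl(\frac1\nu\sum_{i=1}^\nu|f(l_i)|^2\Bigr)^{1/2}+\frac{C}{\sqrt S}\,\|F\|_{L^1}.
\]
\end{proposition}

Our surrogates will be combinations of the orthonormal Laguerre functions $\ell_k(t)=\sqrt2e^{-t}L_k(2t)$. Let $\cV_M$ be the space of systems $g=\sum_{k<M}g_k\ell_k$ with $g_k\in\IR^{p\times m}$, and set
\[
\delta_M(h)=\min_{g\in\cV_M}\|h-g\|_* .
\]
Elements of $\cV_M$ have stable rational transfer functions. We show in Appendix~A that
\begin{align}
\max\bigl(\|g\|_{L^\infty},\ \|g'\|_{L^\infty},\ \|tg\|_{L^2}\bigr)&\le8M^2\|g\|_*&&\text{for }g\in\cV_M,\label{inverse}\\
\|h\|_*\le C\sqrt\mu\,\kappa^4,\qquad\delta_M(h)&\le C\sqrt\mu\,\kappa^4/M&&\text{for }h\in\cS_\kappa.\label{direct}
\end{align}
These crude estimates suffice, since only $\log M$ will enter the sample count.

Given $M\ge1$ and $S\ge4$, put $J=\lceil\log_2(M^4S)\rceil$ and $D=8^J$. Fix $l_1,\dots,l_\nu$ for which the conclusion of Proposition~\ref{prop:subsample} holds. The list of nodes $\Theta$ repeats this one pattern in $2J+1$ octaves:
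\begin{equation}\label{nodes}
t_{j,i}=2^j\Bigl(1+\frac{l_i}{D}\Bigr),\qquad |j|\le J,\quad1\le i\le\nu .
\end{equation}
The sampled counterpart of $\|\cdot\|_\diamond$ is
\[
\|g\|_\Theta=\sum_{|j|\le J}2^j\Bigl(\frac1\nu\sum_{i=1}^\nu|g(t_{j,i})|^2\Bigr)^{1/2}.
\]

\begin{proposition}\label{prop:key}
There is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{key}
\|g\|_\diamond\le C_0\bigl(\|g\|_\Theta+S^{-1/2}\|g\|_*\bigr)\qquad\text{for all }g\in\cV_M .
\end{equation}
\end{proposition}

\begin{proof}
Let $a_j$ be the $j$th term of $\|g\|_\diamond$. It equals $2^j$ times the root mean square of $g$ on $I_j$. For $|j|\le J$, let $b_j$ be the $j$th term of $\|g\|_\Theta$, and let $f_j(l)=(w_jg)(2^j(1+l/D))$. Compare $g$ with the step function given by its values at these $D$ points of $I_j$. Since $w_j\ge2^j/3$,
\[
a_j\le3\Bigl(\frac1D\sum_l|f_j(l)|^2\Bigr)^{1/2}+\frac{4^j}{D}\|g'\|_{L^\infty}.
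\]
Let $F_j$ be given by Proposition~\ref{prop:octave} for $g$. After a change of variable that preserves $\|F_j\|_{L^1}$, Proposition~\ref{prop:subsample} applies to $f_j$. Since $w_j\le2^j$,
\[
a_j\le Cb_j+CS^{-1/2}\|F_j\|_{L^1}+4^jD^{-1}\|g'\|_{L^\infty}.
\]
For $j<-J$ use $a_j\le2^j\|g\|_{L^\infty}$, and for $j>J$ use $a_j\le2^{-j/2}\|tg\|_{L^2}$. Summing over $j$ and using \eqref{inverse} gives
\[
\|g\|_\diamond\le C\|g\|_\Theta+CS^{-1/2}\|g\|_*+C\,2^{-J/2}M^2\|g\|_* .
\]
The choice of $J$ ensures that $2^{-J/2}M^2\le S^{-1/2}$.
\end{proof}

\subsection{Balanced truncation from sparse samples}

The resulting method is Algorithm~\ref{alg}. In the Laguerre basis, the Hankel operator of $g\in\cV_M$ is the $M\times M$ block matrix with entries $(g_{i+j}-g_{i+j+1})/\sqrt2$, where $g_k=0$ for $k\ge M$; see Appendix~A. Step~2 is therefore a finite semidefinite program.

\begin{algorithm}[ht]
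\caption{Balanced truncation from sparse samples (\SBT)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Access to values of $h$; integers $M\ge1$ and $R\ge r\ge1$.
\ENSURE A real, asymptotically stable model $\HH_r$ of order at most $r$.
\STATE Set $S=\lceil32C_0^2\rceil R$. Collect data $y(t)\approx h(t)$ at the nodes \eqref{nodes}.
\STATE Find a minimizer $\hh$ of $\ \|g\|_*+\sqrt S\,\|g-y\|_\Theta\ $ over $g\in\cV_M$.
\STATE Apply \BT to the rational function $\HH$, as in \eqref{btbound}, to obtain $\HH_r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} uses at most $CR\log^2(2R)\log^2(2RM)$ nodes, which depend only on $R$ and $M$. For any system $h$ and any real data $y$, put $\xi=\delta_M(h)+\|y-h\|_\Theta$. Then
\begin{equation}\label{recover}
\|h-\hh\|_{L^1}+\Bigl(\sum_k\bigl(\sigma_k(h)-\sigma_k(\hh)\bigr)^2\Bigr)^{1/2}\le C\Bigl(\frac{\tau_R(h)}{\sqrt R}+\xi\Bigr).
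\end{equation}
For every $1\le r\le R$, the model $\HH_r$ is asymptotically stable, has order at most $r$, and satisfies
\begin{equation}\label{main}
\|H-\HH_r\|_\Hinf\le2\,\tau_r(h)+C\sqrt{\frac rR}\;\tau_R(h)+C\sqrt R\;\xi .
\end{equation}
\end{theorem}

\begin{proof}
The number of nodes is $(2J+1)\nu$, which gives the first claim. Choose $h^\circ\in\cV_M$ with $\|h-h^\circ\|_*=\delta_M(h)$, and let $g=\hh-h^\circ\in\cV_M$. By \eqref{supbound}, $\|h^\circ-y\|_\Theta\le6\xi$. Comparing the objective at $\hh$ and at $h^\circ$, and using $\|g\|_\Theta\le\|\hh-y\|_\Theta+6\xi$, we find
\begin{equation}\label{opt}
\|\hh\|_*+\sqrt S\,\|g\|_\Theta\le\|h^\circ\|_*+12\sqrt S\,\xi .
\end{equation}
On the other hand, \eqref{mirsky} applied to $h^\circ$ and $-g$ gives
\begin{align*}
\|\hh\|_*&\ge\sum_{k\le R}\bigl(\sigma_k(h^\circ)-\sigma_k(g)\bigr)+\sum_{k>R}\bigl(\sigma_k(g)-\sigma_k(h^\circ)\bigr)\\
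&=\|h^\circ\|_*-2\tau_R(h^\circ)+\|g\|_*-2\sum_{k\le R}\sigma_k(g).
\end{align*}
Put $X=\|g\|_*+\sqrt S\|g\|_\Theta$. The last two displays and \eqref{diamond} yield
\[
X\le2\tau_R(h^\circ)+12\sqrt S\,\xi+2\sqrt{2R}\,\|g\|_\diamond .
\]
By \eqref{key}, $\|g\|_\diamond\le C_0X/\sqrt S$. Since $S\ge32C_0^2R$, the last term above is at most $X/2$. Hence $X\le4\tau_R(h^\circ)+24\sqrt S\xi$. By \eqref{mirsky}, $\tau_k(h^\circ)\le\tau_k(h)+\xi$ for every $k$, so
\begin{equation}\label{gsmall}
\|g\|_\diamond\le C\bigl(\tau_R(h)/\sqrt R+\xi\bigr).
\end{equation}
The same bound holds for $\|h-\hh\|_\diamond$, because $\|h-h^\circ\|_\diamond\le6\xi$. Now \eqref{recover} follows from \eqref{diamond} and \eqref{mirsky}.

It remains to control the tail of the surrogate. Its nuclear norm is bounded above by \eqref{opt}, and its leading singular values are close to those of $h^\circ$. Therefore
\begin{align}
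\tau_r(\hh)=\|\hh\|_*-\sum_{k\le r}\sigma_k(\hh)
&\le\|h^\circ\|_*+12\sqrt S\,\xi-\sum_{k\le r}\sigma_k(h^\circ)+\sqrt{2r}\,\|g\|_\diamond\notag\\
&\le\tau_r(h)+C\sqrt{r/R}\;\tau_R(h)+C\sqrt R\,\xi .\label{tail}
\end{align}
By \S\ref{sec:BT}, $\HH_r$ is stable and $\|H-\HH_r\|_\Hinf\le\|h-\hh\|_{L^1}+2\tau_r(\hh)$. This proves \eqref{main}.
\end{proof}

The first term in \eqref{main} is the classical bound. The second involves only the tail beyond $R$, so it decreases rapidly with $R$ when the Hankel singular values do. Even without such decay we have the following.

\begin{corollary}\label{cor}
Let $r\ge1$, $\kappa\ge2$, and $\varepsilon,\eta\in(0,1)$, and put $R=\lceil Cr/\varepsilon^2\rceil$. There is a set of
\[
N\le CR\,\log^2R\;\log^2(R\mu\kappa/\eta)
\]
instants such that, for every $h\in\cS_\kappa$, Algorithm~\ref{alg} applied to the exact values of $h$ at these instants returns a stable model of order at most $r$ with
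\[
\|H-\HH_r\|_\Hinf\le(2+\varepsilon)\,\tau_r(h)+\eta .
\]
\end{corollary}

\begin{proof}
Take $M=\lceil C\sqrt{R\mu}\,\kappa^4/\eta\rceil$, and use \eqref{direct} and $\tau_R\le\tau_r$ in \eqref{main}.
\end{proof}

\begin{remark}
The norm $\|\cdot\|_\Theta$ gives large weight to late samples, but these need not be measured. Let $h\in\cS_\kappa$, and suppose each measurement has error at most $e_0\le\frac12$. Set $y=0$ in the octaves with $2^j>2\log(1/e_0)$. Then $\|y-h\|_\Theta\le Ce_0\log(1/e_0)$, independently of $\kappa$.
\end{remark}

\subsection{How many samples are necessary?}\label{sec:timelower}

In the lower bounds, systems are scalar, data are exact, and $K\ge1$. A \emph{method} takes at most $N\ge1$ samples, each node possibly depending on the earlier answers. It then returns some $\HH\in\Hinf$, with no restriction on order or computational cost. We call the method \emph{$(r,K,\eta)$-accurate} if
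\begin{equation}\label{accurate}
\|H-\HH\|_\Hinf\le K\tau_r(h)+\eta\qquad\text{for every }h\in\cS_\kappa .
\end{equation}
Run a deterministic accurate method on the zero system. If $h\in\cS_\kappa$ also returns zero for every sample requested in that run, then $h$ and $-h$ receive the same output. Consequently
\begin{equation}\label{fool}
\|H\|_\Hinf\le K\tau_r(h)+\eta .
\end{equation}

\begin{theorem}\label{thm:time}
Let $r\ge4$, $Kr\le c\kappa^{1/8}$, and $\eta\le1/\kappa$. Every deterministic $(r,K,\eta)$-accurate method that samples values of $h$ or $h'$ needs
\[
N\ge c\,\frac{r\log^2\kappa}{\log^2(Kr)} .
\]
\end{theorem}

\begin{proof}
Let $T=C_1Kr$, where $C_1$ is a large absolute constant. We may assume $T\le\kappa^{1/8}$. Consider the windows $(a/T,aT)$ with $a=T^{1-2i}$ and $1\le i\le I=\lfloor\log\kappa/(4\log T)\rfloor$. They are disjoint, lie in $(0,1)$, and have $a\ge\kappa^{-1/2}$. Fix a window that contains $n\le N/I$ of the samples requested for the zero system. We work in the variable $u=t/a$.

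First we localize some simple modes to this window. Fix a smooth function $\theta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\chi(u)=\theta(2u/T)-\theta(Tu)$, which vanishes outside $(1/T,T)$. Dilating time by a factor multiplies $\|\cdot\|_*$ by that factor. The first bound in \eqref{direct}, applied in the variables $Tu$ and $u/2$ respectively, thus gives
\[
\|\theta(Tu)e^{-u}\|_*\le C/T,\qquad\|(1-\theta(2u/T))e^{-u}\|_*\le Ce^{-T/4}.
\]
Multiplying an impulse response by $e^{\ii\omega u}$ multiplies its Hankel operator on both sides by unitary operators. Hence the second-order systems
\[
\varphi_l(u)=e^{-u}\cos(lTu),\qquad1\le l\le L=\lfloor\kappa^{1/4}\rfloor,
\]
satisfy $\|\varphi_l\|_*\le\frac12$ and $\|(1-\chi)\varphi_l\|_*\le C/T$.

For $x\in\IR^L$ let $g_x=\chi\sum_lx_l\varphi_l$, and let $\Lambda x\in\IR^n$ list the samples of $g_x(t/a)$ in the window. Equip the range of $\Lambda$ with the quotient norm induced by $\|\cdot\|_1$. Put $k=\lfloor r/4\rfloor$. We claim that the points $\Lambda\mathbf{1}_A$, where $A$ runs over the $k$-element subsets of $\{1,\dots,L\}$, have mutual distances greater than $k/T$.

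Suppose not. Then $\Lambda x=0$ for some $x=\mathbf{1}_A-\mathbf{1}_{A'}-v$ with $A\ne A'$ and $\|v\|_1\le k/T$. The system $g=\sum_{l\in A}\varphi_l-\sum_{l\in A'}\varphi_l$ has order at most $4k\le r$, and $\|g_x-g\|_*\le Cr/T$. For $l\in A\setminus A'$, one partial fraction of $G$ equals $\frac12$ at $s=\ii lT$, and each of the others has modulus at most $1/(2T)$ there. Using \eqref{supbound} to bound $\|G_x-G\|_\Hinf$, we obtain
\[
\|G_x\|_\Hinf-K\tau_r(g_x)\ge\tfrac12-CKr/T\ge\tfrac14 .
\]
Now let $h(t)=T^{-1}g_x(t/a)$. All its requested samples vanish, and it is supported in $[0,1]$. For $j\le4$ we have $|h^{(j)}|\le C(r/T)(LT/a)^j$, and $LT/a\le\kappa$. So $h\in\cS_\kappa$ when $C_1$ is large. But
\[
\|H\|_\Hinf-K\tau_r(h)\ge\frac{a}{4T}\ge\tfrac14\kappa^{-5/8}>\eta,
\]
which contradicts \eqref{fool}. This proves the claim.

The $\binom Lk$ points lie in a ball of radius $k$ in a space of dimension at most $n$. Comparing volumes gives
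\[
(1+2T)^n\ge\binom Lk\ge(L/k)^k\ge\kappa^{k/8}.
\]
Thus $n\ge cr\log\kappa/\log T$, and $N\ge In$ finishes the proof.
\end{proof}

\subsection{Connections to other data-driven \BT methods}

Zhang and Li \cite{ZL} analyze the effect of inexact Gramians on \BT, and Zulfiqar \cite{Zul} develops further nonintrusive formulations. Reiter and Werner \cite{RW} prove that a Hermite variant of \QBT preserves stability for state-space Hermitian dissipative systems. Theorem~\ref{thm:main} needs no structure of this kind, and it bounds the error in terms of the number of samples.

In system identification, error bounds are available for frequency grids \cite{HJN,MAL}, and balanced approximants can be learned from long trajectories \cite{SRD}. These data resolve the system at its finest scale in frequency or in time. Shah, Bhaskar, Tang, and Recht \cite{SBTR} come closest in spirit. They penalize a norm equivalent to $\|\cdot\|_*$ and prove an $\mathcal{H}_2$ bound from noisy frequency samples, with polynomial dependence on the inverse stability margin. They leave other types of measurement, and lower bounds, as open problems.

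\subsection{Comparison with Hankel matrix recovery}

Nuclear norm minimization for system approximation goes back to Fazel, Hindi, and Boyd \cite{FHB}. A fixed Hankel matrix of exact rank $r$ can be recovered from a number of Gaussian measurements that is linear in $r$ up to logarithms \cite{CQXY,SOF}, but each such measurement involves the whole response. Chen and Chi \cite{CC} use point samples under an incoherence condition. Kapralov, Musco, and Sheth \cite{KMS} approximate positive semidefinite Hankel matrices in the Frobenius norm, in sublinear time. Randomized interpolation of sums of sinusoids, with mean-square guarantees and no frequency gap, is treated in \cite{CKPS,Avron}. In Theorem~\ref{thm:main}, a single set of point samples serves all systems, of any order, and the conclusion is the $\Hinf$ bound of \BT.

Several of our tools come from compressed sensing. That one sampling pattern can serve all low-rank matrices was shown for Pauli measurements by Liu \cite{Liu}, building on \cite{RV}. Our density $1/t$ is analogous to the variable densities of \cite{KW}. The unsquared data term follows \cite{BCW}, the use of \eqref{mirsky} follows \cite{OMFH}, and the volume comparison in Theorem~\ref{thm:time} follows \cite{FPRU}. What is added here is the inequality \eqref{key}, the tail estimate \eqref{tail} that retains the constant $2$, and the construction of the systems that give the lower bounds.

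\section{Refinements and Extensions}\label{sec:ext}

\subsection{A smaller convex program}

For systems satisfying \eqref{prior}, the size $M$ can be taken nearly linear in $\kappa$. Scale time so that $\alpha=1/(2\kappa)$ and $\|\bF\|_2\le\frac12$. The Laguerre coefficients of $h$ are
\[
h_k=\sqrt2\,(-1)^k\,\bC(\bI+\bF)^k(\bI-\bF)^{-k-1}\bE^{-1}\bB .
\]
On the boundary of $\{|z|\le\frac34,\ \re z\le-\frac1{4\kappa}\}$, the resolvent of $\bF$ has norm at most $4\beta\kappa$, and $|1+z|^2/|1-z|^2\le1-\frac1{4\kappa}$. Cauchy's formula gives $|h_k|\le C\gamma e^{-k/(8\kappa)}$. Summing \eqref{block} over dyadic blocks of coefficients yields $\delta_M(h)\le C\sqrt\mu\,\gamma\kappa^{3/2}e^{-M/(16\kappa)}$. Therefore $M=\mathcal{O}(\kappa\log(2+R\mu\gamma\kappa/\eta))$ suffices for the error bound in Corollary~\ref{cor}.

\subsection{Hankel-norm approximation}

Step~3 may use Glover's optimal Hankel-norm approximant instead of \BT. With a suitable constant feedthrough term, its $\Hinf$ distance to $\HH$ is at most $\tau_r(\hh)$ \cite{Glover}. By \eqref{tail}, the factor $2+\varepsilon$ in Corollary~\ref{cor} then becomes $1+\varepsilon$.

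\subsection{Discrete-time systems}

For Markov parameters $h(1),h(2),\dots$, let $\Gamma_h=[h(x+x')]$ with $x,x'\in\{\frac12,\frac32,\dots\}$. Let $\cV_M$ consist of the sequences that vanish for $t>M$, and replace integrals by sums. For $j\ge0$, let $\chi_j$ be the indicator of the half-integers in $[2^{j-2},2^{j+1})$. Then $\sum_j\chi_j\le3$, and $2^{j-1}\le\chi_j*\chi_j\le2^{j+1}$ at the integers in $I_j$. So Proposition~\ref{prop:octave} holds with Fourier series and different constants.

In each octave with $2^j\le M$, sample all indices if $2^j<S$, and otherwise use Proposition~\ref{prop:subsample} with $D=2^j$. Summing over octaves gives \eqref{key}, now without discretization terms. Stability and \eqref{btbound} also hold in discrete time \cite{PS,HP}. The proof of Theorem~\ref{thm:main} therefore applies unchanged, with at most $CR\log^2(2R)\log^2(2M)$ nodes. For exact data from any finite impulse response of length $M$ we have $\xi=0$, so \eqref{main} holds with no additive term.

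\section{Frequency-domain data}\label{sec:freq}

A method may now request $H(s)$ at any $s$ with $\re s\ge0$. Repeating a node returns the next derivative there, and the Markov parameters $h(0)$ and $h'(0)$ are supplied at no cost. This covers all data used by frequency-domain \QBT. It also covers Loewner methods and adaptive rational fitting with nodes in the closed right half-plane. A randomized method is called $(r,K,\eta)$-accurate if, for each $h\in\cS_\kappa$, the inequality in \eqref{accurate} holds with probability at least $2/3$.

\begin{theorem}\label{thm:freq}
Let $r\ge2$, and consider an $(r,K,\eta)$-accurate method that uses $N$ transfer function samples.
\begin{enumerate}
\item[(a)] If the method is deterministic and $\eta\le c$, then $N\ge c\kappa/K$.
\item[(b)] If the method is randomized and $\eta\le c\kappa^{-2}$, then $N\ge c\,(\kappa^q/K)^{1/(q+1)}$ for every integer $q$ with $1\le q\le\min(r/2,\log_2\kappa)$.
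\end{enumerate}
\end{theorem}

For fixed $K$, part (b) gives $N=\Omega(\sqrt\kappa)$ when $r\ge2$, and $N=\Omega(\kappa)$ when $r\ge2\log_2\kappa$. For fixed $K$ and $\eta>0$, the order in (a) is sharp. Indeed, on $\cS_\kappa$ we have $|H'(\ii\omega)|\le1$ and $|H(\ii\omega)|\le(1+\kappa)/|\omega|$, so $\mathcal{O}(\kappa/\eta^2)$ equispaced samples determine $H$ to within $\eta$.

\subsection{Hiding a resonance}

A narrow resonance between the nodes still leaves a trace in exact data. We show that a system of very small nuclear norm can produce the same trace. Put
\[
d=\frac{\kappa}{10^4N},\qquad\rho=(4/d)^q .
\]
If $d<8$, both parts of the theorem are immediate, so assume $d\ge8$. For a transform $X$ define
\[
[X]=\frac1d\int_\IR\Bigl(1+\frac{|\zeta|}\kappa\Bigr)^4\bigl|X(-\tfrac d2+\ii\zeta)\bigr|\,\dd\zeta .
\]
Suppose $e^{dt/2}x(t)$ is integrable and $[X]<\infty$. Fourier inversion writes $x$ as a superposition of exponentials $e^{st}$ with $\re s=-d/2$. Each has a rank-one Hankel operator of norm $1/d$. Hence
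\begin{equation}\label{line}
\|x\|_*\le[X],\qquad\|X\|_\Hinf\le2[X],\qquad|x^{(k)}(t)|\le d\,[X]\,\kappa^ke^{-dt/2}\quad(0\le k\le4).
\end{equation}
Write $(\sym X)(s)=X(s)+\overline{X(\bar s)}$. For $\omega\in[\kappa/2,\kappa]$, define
\[
G(s)=\frac1{(s+2-\ii\omega)^q},\qquad W(s)=\Bigl(\frac{d}{s+2d-\ii\omega}\Bigr)^7,\qquad F=\sym(WG).
\]
Since $1+|\zeta|/\kappa\le2+|\zeta-\omega|/d$, we have $[W]\le C$. Given at most $N$ nodes, list them and their conjugates, with multiplicity, as $s_j=x_j-d+\ii\zeta_j$, where $x_j\ge d$. We say that the nodes \emph{miss} $\omega$ if
\[
\Phi(\omega):=\sum_j\frac{d\,x_j}{x_j^2+(\omega-\zeta_j)^2}\le\frac1{16}.
\]
Because $\int_\IR\Phi\le2\pi Nd$, Markov's inequality shows that for $\omega$ uniform on $[\kappa/2,\kappa]$,
\begin{equation}\label{miss}
\Pr(\text{the nodes do not miss }\omega)\le64\pi Nd/\kappa<1/20 .
\end{equation}

\begin{proposition}\label{prop:hide}
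The system $f$ satisfies $cf\in\cS_\kappa$, $\tau_{2q}(f)\le C\rho$, and $\|F\|_\Hinf\ge2^{-q-8}$. If the nodes miss $\omega$, there is a rational function $U$ with $|U|\le3\rho$ on $\re s\ge-d$ such that $\widetilde F=\sym(WU)$ has the same samples as $F$. The two Markov parameters vanish for both $F$ and $\widetilde F$.
\end{proposition}

\begin{proof}
We have $f=2\re(w*g)$ and $|g(t)|=t^{q-1}e^{-2t}/(q-1)!\le e^{-t}$. Since $w$ vanishes to sixth order at $0$, the first four derivatives may be put on $w$. The last bound in \eqref{line}, applied to $W$, then gives $cf\in\cS_\kappa$. Evaluation at $\ii\omega$ gives $|F(\ii\omega)|\ge2^{-7}(2^{-q}-\kappa^{-q})\ge2^{-q-8}$.

Let $\Delta$ be the disc $|s-\ii\omega|\le d/2$. It contains the pole $\lambda=-2+\ii\omega$, and $|G|\le\rho$ on its boundary and outside it. Move the inversion contour for $WG$ to $\re s=-d/2$. The residue at $\lambda$ has order at most $q$. The remaining integral has nuclear norm at most $[WG]\le C\rho$. Thus $\tau_{2q}(f)\le C\rho$.

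Now suppose that the nodes miss $\omega$. Form the Blaschke product for the half-plane $\re s>-d$,
\[
\Pi=\prod_jb_j,\qquad b_j(s)=\frac{s-s_j}{s+\bar s_j+2d}.
\]
For $s\in\Delta$ we have $|s+\bar s_j+2d|\ge\frac34|\ii\omega+\bar s_j+2d|$, and so
\[
1-|b_j(s)|^2=\frac{4(\re s+d)\,x_j}{|s+\bar s_j+2d|^2}\le\frac{11\,d\,x_j}{x_j^2+(\omega-\zeta_j)^2}.
\]
Therefore $|\Pi|^2\ge1-11\Phi(\omega)\ge\frac14$ on $\Delta$. Let $P$ be the principal part of $G/\Pi$ at $\lambda$, and set
\[
U=G-\Pi P=\Pi\,(G/\Pi-P).
\]
The second expression shows that $U$ has no pole at $\lambda$. The first then shows that $U$ has no pole in $\re s\ge-d$, and that $U$ interpolates $G$ at all the $s_j$, with multiplicity. For $\re s=-d$ we have $|\Pi(s)|=1$ and
\[
|P(s)|=\Bigl|\frac1{2\pi\ii}\oint_{\partial\Delta}\frac{G(z)}{\Pi(z)}\,\frac{\dd z}{s-z}\Bigr|\le2\rho .
\]
The maximum principle gives $|U|\le3\rho$ on the half-plane. The list $(s_j)$ is closed under conjugation, so $\widetilde F$ interpolates $F$. Both are $\mathcal{O}(|s|^{-7})$ at infinity, which gives the last assertion.
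\end{proof}

\subsection{Proof of Theorem~\ref{thm:freq}}

\emph{Part (a).} Take $q=1$, so that $\rho=4/d$. By \eqref{miss}, the nodes requested for the zero system miss some $\omega$. The corresponding $\widetilde F$ has $[\widetilde F]\le C\rho$. By \eqref{line} and Proposition~\ref{prop:hide}, $h=c_1(f-\widetilde f)$ lies in $\cS_\kappa$ for an absolute $c_1>0$, and all its samples vanish. Moreover $\tau_r(h)\le Cc_1\rho$ and $\|H\|_\Hinf\ge c_1(2^{-9}-C\rho)$. Thus \eqref{fool} gives $2^{-9}\le CK\rho+\eta/c_1$. For $\eta\le2^{-10}c_1$ this forces $K\rho\ge c$, that is, $N\ge c\kappa/K$.

\medskip\noindent
\emph{Part (b).} The hard system can no longer depend on the nodes. We cover the resonance with a Gaussian background, as is done in lower bounds for sparse recovery \cite{PW}. Let $B$ be a real Brownian motion, and define
\[
V(s)=\Bigl(\frac\kappa{s+2\kappa}\Bigr)^6,\qquad Z(s)=V(s)\int_0^\infty e^{-(s+d)u}\,\dd B(u).
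\]
Almost surely $e^{dt/2}z(t)$ is integrable and $z(0)=z'(0)=0$. On $\re s=-d/2$ the integral has mean square $1/d$, so $\IE[Z]\le C\kappa d^{-3/2}$.

On $\re s=-d$ we have $|W/V|\le4^6d/|s+2d-\ii\omega|$. By the Paley--Wiener theorem, each $\widetilde F$ from Proposition~\ref{prop:hide} can therefore be written as
\begin{equation}\label{CM}
\widetilde F(s)=V(s)\int_0^\infty e^{-(s+d)u}\varphi(u)\,\dd u,\qquad\varphi\text{ real},\quad\|\varphi\|_{L^2}\le C_2\rho\sqrt d .
\end{equation}
Put $\varsigma=10C_2\rho\sqrt d$, and draw $\omega$ uniformly from $[\kappa/2,\kappa]$, independently of $B$. With a small absolute constant $c_2$, we compare the two random systems
\[
h_0=\frac{c_2}\kappa\,\varsigma z,\qquad h_1=\frac{c_2}\kappa\,(\varsigma z+f).
\]
Let $\Pr_0$ and $\Pr_1$ denote probabilities when the method is run on $h_0$ and on $h_1$.

\emph{The two systems are hard to distinguish.} Fix $\omega$ and the random choices of the method. Stop the method just before any request that would make its nodes fail to miss $\omega$. Split the answers into real and imaginary parts, and drop the factor $c_2/\kappa$. The $i$th answer is then $\varsigma\int\psi_i\,\dd B$ for $h_0$, where $\psi_i\in L^2(0,\infty)$ is determined by the earlier answers. For $h_1$ it has the additional term $\langle\psi_i,\varphi\rangle$, where $\varphi$ comes from \eqref{CM} for the complete list of nodes in the stopped run. This term is a sample of $F$, so it does not depend on later nodes.

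Let $\psi_i^\perp$ be the component of $\psi_i$ orthogonal to $\psi_1,\dots,\psi_{i-1}$. Given the earlier answers, the $i$th answer is Gaussian with variance $\varsigma^2\|\psi_i^\perp\|^2$ in both cases, and the two means differ by $\langle\psi_i^\perp,\varphi\rangle$. By the chain rule and Bessel's inequality, the relative entropy between the two stopped runs is
\[
\IE\sum_{i:\,\psi_i^\perp\ne0}\frac{\langle\psi_i^\perp,\varphi\rangle^2}{2\varsigma^2\|\psi_i^\perp\|^2}\le\frac{C_2^2\rho^2d}{2\varsigma^2}=\frac1{200}.
\]
By Pinsker's inequality their total variation distance is at most $1/20$. The nodes requested for $h_0$ are independent of $\omega$, so by \eqref{miss} that run is stopped with probability at most $1/20$. Hence every event $\mathcal{E}$ concerning the output satisfies
\begin{equation}\label{tv}
\Pr\nolimits_0(\mathcal{E})\le\Pr\nolimits_1(\mathcal{E})+1/10 .
\end{equation}

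\emph{An accurate method must distinguish them.} With probability at least $19/20$ we have $[\varsigma Z]\le C\rho\kappa/d$. On this event, \eqref{line} and Proposition~\ref{prop:hide} show that $h_0,h_1\in\cS_\kappa$. Since $r\ge2q$, they also show that
\[
\max\bigl(\|H_0\|_\Hinf,\ \tau_r(h_0),\ \tau_r(h_1)\bigr)\le Cc_2\rho/d .
\]
Put $\vartheta=2^{-q-9}c_2/\kappa$, so that $\|H_1-H_0\|_\Hinf\ge2\vartheta$. Because $2^{-q}\ge1/\kappa$, the assumption on $\eta$ gives $\eta\le\vartheta/2$.

Suppose that $K\rho\kappa/d\le c_32^{-q}$ for a small absolute $c_3$. On the event above, $\|H_0\|_\Hinf+K\tau_r(h_i)+\eta<\vartheta$ for $i=0,1$. A successful output then has norm less than $\vartheta$ for $h_0$, and greater than $\vartheta$ for $h_1$. For $\mathcal{E}=\{\|\HH\|_\Hinf<\vartheta\}$ we get
\[
\Pr\nolimits_0(\mathcal{E})\ge\tfrac23-\tfrac1{20},\qquad\Pr\nolimits_1(\mathcal{E})\le\tfrac13+\tfrac1{20},
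\]
which contradicts \eqref{tv}. Therefore $K(8/d)^q\kappa/d>c_3$. Substituting the value of $d$ gives $(8\cdot10^4N)^{q+1}>c_3\kappa^q/K$, which proves (b). \qed

\section{Conclusion}\label{sec:conc}

On the class $\cS_\kappa$, stability and the error bound of balanced truncation can be obtained from data, up to an arbitrarily small relative excess and an additive tolerance. The number of impulse response samples is nearly linear in the reduced order and quadratic in $\log(\kappa/\eta)$. Transfer function data require a number of samples that grows like a power of $\kappa$. The two kinds of data used in \cite{GGB} are thus very different in their worst-case value for model reduction.

Some questions remain. Our time-domain bounds differ by a factor $\log^4r$, and the time-domain lower bound covers deterministic methods only. We reproduce the guarantee of \BT but do not estimate the distance to the classical \BT model. The constants have not been optimized, and we report no numerical experiments. It would be especially useful to have a reconstruction whose running time, like its sample count, is polylogarithmic in $\kappa$.

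\subsection*{Appendix A: Laguerre functions}

The functions $\ell_k$ form an orthonormal basis of $L^2(0,\infty)$ and have Laplace transforms $\sqrt2(s-1)^k/(s+1)^{k+1}$. Standard properties of the Laguerre polynomials \cite{Szego} give $|\ell_k|\le\sqrt2$ and
\begin{gather*}
\ell_k'=-\ell_k-2\sum_{i<k}\ell_i,\qquad2t\ell_k=-(k+1)\ell_{k+1}+(2k+1)\ell_k-k\ell_{k-1},\\
\sqrt2\,\ell_k(x+x')=\sum_{i+j=k}\ell_i(x)\ell_j(x')-\sum_{i+j=k-1}\ell_i(x)\ell_j(x').
\end{gather*}
The last identity gives the matrix of $\Gamma_g$ stated before Algorithm~\ref{alg}. In particular, $g\in\cV_M$ has order at most $\mu M$. The other properties give
\[
\|g\|_{L^\infty}\le\sqrt{2M}\,\|g\|_{L^2},\qquad\|g'\|_{L^\infty}\le(2M)^{3/2}\|g\|_{L^2},\qquad\|tg\|_{L^2}\le2M\|g\|_{L^2}.
\]
By the first of these, at most half of $\int|g|^2$ comes from $t<1/(4M)$. Thus $\|g\|_{L^2}^2\le8M\int t|g|^2\le8M\|g\|_*^2$, and \eqref{inverse} follows. In the other direction,
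\begin{equation}\label{block}
\|g\|_*\le\sqrt{\mu M}\,\|\Gamma_g\|_F\le\sqrt{2\mu}\,M\,\|g\|_{L^2}\qquad(g\in\cV_M).\tag{A.1}
\end{equation}

Let $h=\sum_kh_k\ell_k\in\cS_\kappa$. The operator $\mathcal{L}f=-(tf')'+tf$ satisfies $\mathcal{L}\ell_k=(2k+1)\ell_k$. Integration by parts produces no boundary terms, so
\[
\sum_k(2k+1)^4|h_k|^2=\|\mathcal{L}^2h\|_{L^2}^2\le C\kappa^8 .
\]
By \eqref{block}, the block $\sum_{n\le k<2n}h_k\ell_k$ has nuclear norm at most $C\sqrt\mu\,\kappa^4/n$. The sum of these blocks over $n=M,2M,4M,\dots$ converges both in nuclear norm and in $L^2$. This shows that $\Gamma_h$ is nuclear and proves the second bound in \eqref{direct}. The first follows from the case $M=1$ and $|h_0|\le1$.

\subsection*{Appendix B: Proof of Proposition~\ref{prop:subsample}}

We use Maurey's random approximation, in the manner of the margin bounds of \cite{SFBL}, at a sequence of levels. Let $P$ be the uniform measure on $\{0,\dots,D-1\}$, and let $P_\nu$ be the empirical measure of $l_1,\dots,l_\nu$.

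First let $f$ be scalar with $\|F\|_{L^1}=1$. Since $f$ is real, it is an average of sequences $\cos(l\theta+\phi)$. Round $\theta$ to a multiple of $2\pi/D^2$ and $\phi$ to a multiple of $2\pi/D$. This changes each $f(l)$ by at most $2\pi/D\le2\pi/S$, which the asserted bound absorbs. So we may assume that $f$ is a convex combination of a fixed family $\mathcal{A}$ of at most $D^3$ sequences bounded by $1$.

For $1\le i\le\lceil\log_2S\rceil$, put $\lambda_i=2^{-i}$ and $k_i=\lceil2\lambda_i^{-2}\log(2S)\rceil$. Let $g$ be an average of $k_i$ members of $\mathcal{A}$, with repetition allowed, and let $A=\{|g|>2\lambda_i\}$. The Chernoff bound $\Pr(P_\nu(A)<P(A)/2)\le e^{-\nu P(A)/8}$ shows that
\begin{equation}\label{chernoff}
P(A)\le2P_\nu(A)+32\,k_i\,\nu^{-1}\log D\tag{B.1}
\end{equation}
fails with probability at most $D^{-4k_i}$. There are at most $D^{3k_i}$ such averages, and the $k_i$ are distinct integers greater than $1$. So \eqref{chernoff} holds for all $i$ and $g$ with probability at least $1-\sum_iD^{-k_i}\ge1-1/D$. Assume from now on that it does.

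Given $f$ and $i$, draw the $k_i$ terms of $g$ independently according to the convex weights of $f$. By Hoeffding's inequality, for each $l$ we have $|g(l)-f(l)|>\lambda_i$ with probability at most $1/S$. Averaging \eqref{chernoff} over $g$ gives
\begin{equation}\label{levels}
P(|f|>3\lambda_i)\le2P_\nu(|f|>\lambda_i)+3/S+32\,k_i\,\nu^{-1}\log D.\tag{B.2}
\end{equation}
For $|x|\le1$,
\[
x^2\le\frac9{S^2}+36\sum_i\lambda_i^2\,\mathbf{1}_{\{|x|>3\lambda_i\}},\qquad\sum_i\lambda_i^2\,\mathbf{1}_{\{|x|>\lambda_i\}}\le\tfrac43x^2 .
\]
Multiply \eqref{levels} by $36\lambda_i^2$ and sum over $i$. Since $\sum_i\lambda_i^2k_i\le C\log^2S$, the choice of $\nu$ yields $\int f^2\,\dd P\le96\int f^2\,\dd P_\nu+C/S$. Undoing the rounding and the normalization, we have for all scalar $f$
\begin{equation}\label{scalar}
\int f^2\,\dd P\le C\int f^2\,\dd P_\nu+\frac CS\,\|F\|_{L^1}^2 .\tag{B.3}
\end{equation}

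For matrix-valued $f$, apply \eqref{scalar} to $\operatorname{trace}(\mathbf{G}^Tf)$, where $\mathbf{G}$ has independent real standard Gaussian entries, and take expectations over $\mathbf{G}$. We have $\IE|\operatorname{trace}(\mathbf{G}^Tf(l))|^2=|f(l)|^2$, while Minkowski's integral inequality gives $\IE\|\operatorname{trace}(\mathbf{G}^TF)\|_{L^1}^2\le\|F\|_{L^1}^2$. This proves the proposition, with constants independent of $p$ and $m$. \qed

\end{document}
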